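# Optimal Exploration without Coordination in General Matching Markets with Learning on Both Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in matching markets where each agent sees only its own acceptances, rejections and payoffs. Maheshwari, Mazumdar and Sastry gave a coordination-free algorithm with logarithmic regret for this problem. Their theorem needs an α-reducible market and firms that know their preferences, and its constant can be exponential in the number of agents. We remove both assumptions and the exponential constant. Our algorithm converges to a stable matching in every market. An agent and a firm outside that matching meet at most $2\log T/(\Delta^2+\Gamma^2)$ times to leading order, where $\Delta$ and $\Gamma$ measure how much each prefers its own partner. The remainder is $(\log T)^{4/5}$ times a polynomial in the market size and the inverse gap. For Gaussian noise and a unique stable matching, the leading constant is optimal for all pairs at once, even against a central planner who sees the data of both sides.

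## 1 Introduction

A learner who competes with others pays for their experiments as well as its own. Two-sided matching markets are a basic example. In each round, $N$ agents each request one of $K\ge N$ firms, and every requested firm accepts one requester. Only accepted agents learn about their utilities. An exploring agent may displace a second agent, whose reaction displaces a third, and so on.

Many algorithms prevent such cascades through a platform, public observations or a joint exploration schedule. Maheshwari, Mazumdar and Sastry [MMS22] showed that logarithmic regret is possible with none of these. They assume that firms know their preferences and that the market is α-reducible, which arranges the agents in levels. Their main theorem bounds the total regret of the first $i$ levels by

$$O\big(C_i\,NK(1+\Delta^{-2})\log T\big).\tag{1}$$

Here $\Delta$ is the smallest suboptimality gap, and their proof gives a $C_i$ exponential in $i$. They ask for an extension to general markets and a better dependence on $N$. We consider a stronger question.

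> **Can uncoordinated agents reach a stable matching in every market while exploring no more than a central planner must, even when the firms are also learning?**

**Contributions.** The answer is yes, to leading order in $T$.

1. We give an anytime algorithm that converges in every market. Any subset of the firms may be ignorant of their preferences. Agents need no identifiers, common clock or messages, and do not know $N$ or the gaps.
2. We bound the exploration of each agent–firm pair with the exact optimal constant (Theorems 1 and 2). The constant adds the information held by the two sides, although neither sees the other's payoffs.
3. In the setting of (1), with utilities in $[0,1]$, every agent has regret at most
$$\Big(\frac{2(K-1)}{\Delta}+\frac{2(N-1)}{\Delta^2}\Big)\log T+\operatorname{poly}(K,1/\Delta)(\log T)^{4/5}.$$
Neither term is exponential in the size of the market.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm, Section 5 gives the results and a proof sketch, and Section 6 concludes. Full proofs are in the Appendix.

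## 2 Related works

Stable regret was introduced in [LMJ20]. With coordinated exploration, regret $O(K\log T/\Delta^2)$ against the agent-optimal stable matching is achievable in general markets [ZWF22, KL23], as is $O(N^2\log T/\Delta^2+K\log T/\Delta)$ [KWL24]. For serial dictatorships, [WL25] uses communication to match the order $(N/\Delta^2+K/\Delta)\log T$ of the lower bound in [SBS21]. The definition of the gap varies among these papers.

Less is known without coordination. The algorithm of [LRMJ21] covers general markets, but observes other agents' matches and has regret of order $\log^2T$ with an exponential constant. Etesami and Srikant [ES24] obtain logarithmic regret in hierarchical markets, and convergence with high probability in general markets. Noiseless trial-and-error rules are studied in [SFM24].

For learning on both sides, [PG24, ZF24] use agent indices and coordinated exploration. Chen, Gao and Zhang [CGZ26] synchronize local clocks through rejections. In a static market, their protocol misses the agent-optimal matching in $O(K^4\Delta^{-2}\log T)$ expected rounds. Our number of unstable rounds has leading term at most $2NK\Delta^{-2}\log T$. However, we do not select the agent-optimal matching or handle departures, as they do.

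The closest work on exact constants is centralized. Basu [Bas25] derives pairwise information constraints for two-sided learning. Xu, Ma, Weng and Xia [XMWX26] identify the quota $2\log T/\Delta^2$ per pair in serial dictatorships with known priorities. They also determine the attainable regret vectors when agents have distinct favorite firms. Their guarantees are asymptotic, and they leave general priorities and two-sided uncertainty open. Our lower bound is the same kind of change-of-measure argument, which goes back to [LR85]. Our contribution is the matching upper bound.

Several ingredients are borrowed. Benchmarks, moods and rare experiments come from payoff-based learning in games [FY06, You09]. Repeated one-sided sequential tests come from change detection [Lor71], and the firms' confidence intervals from action elimination [EMM06]. The proof of (L1) below adapts the two-phase path to stability of [AGMRV11].

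## 3 Setting

Let $\mathcal A$ be a set of $N$ agents and $\mathcal F$ a set of $K\ge\max(N,2)$ firms. Agent $a$ has utilities $u_a(f)\ge0$ and firm $f$ has utilities $u_f(a)$, with no ties. Everyone prefers being matched to being unmatched. Put $\bar u=\max_{a,f}u_a(f)$.

In round $t$, agent $a$ requests a firm $f_a(t)$. Each requested firm sees its requesters and accepts one. An *informed* firm knows its utilities and accepts its favorite requester, as in [MMS22]. A *learning* firm does not know its utilities.

Agent $a$ observes the indicator $Y_a(t)$ that it was accepted. If $f$ accepts $a$, the agent also observes $u_a(f)+\zeta$, and a learning firm observes $u_f(a)+\zeta'$. For each pair and each side, the noise terms are i.i.d., centered and 1-sub-Gaussian. These sequences are mutually independent. Nothing else is observed.

We write $M_{a,f}(T)$ and $C_{a,f}(T)$ for the numbers of accepted and rejected requests from $a$ to $f$ up to round $T$.

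### 3.1 Preliminaries on matching markets

A matching is an injection $m:\mathcal A\to\mathcal F$. It is *stable* if no agent and firm prefer each other to their assignments [GS62].

Given any profile $x\in\mathcal F^{\mathcal A}$, call $f$ *open* to $a$ if $f$ prefers $a$ to every other agent $b$ with $x_b=f$. Otherwise $f$ is *closed* to $a$. Since $N\le K$, each agent has an open firm. Call $a$ *content* if $x_a$ is its favorite open firm. A profile is a stable matching exactly when all agents are content.

A *fixed pair* is an agent and a firm that rank each other first. A market is *α-reducible* if every submarket has a fixed pair. Repeatedly deleting all fixed pairs gives levels $\mathcal A_1,\mathcal A_2,\dots$ and the unique stable matching.

For a stable matching $m$ and $f\ne m(a)$, put $\Delta_{a,f}=(u_a(m(a))-u_a(f))_+$ and

$$\Gamma_{a,f}=\begin{cases}0&\text{if $f$ is open to $a$ under $m$},\\ u_f(m^{-1}(f))-u_f(a)&\text{if $f$ is closed and learning},\\ \infty&\text{if $f$ is closed and informed.}\end{cases}$$

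By stability, at least one of these two gaps is positive. Define

$$\kappa_{a,f}(m)=\frac{2}{\Delta_{a,f}^2+\Gamma_{a,f}^2}.$$

Call $\delta\in(0,1]$ a *margin* if each learning firm's utilities differ pairwise by at least $\delta$, and one of the following holds.

- **(M1)** Each agent's utilities differ pairwise by at least $\delta$.
- **(M2)** The market is α-reducible and every positive $\Delta_{a,f}$ is at least $\delta$.

Every market has a margin. In the setting of (1), $\min(1,\Delta)$ is one.

## 4 Description of the Algorithm

Each agent has a *home* firm, which it requests in almost all rounds, even after a rejection. An *awake* agent surveys the market and may change its home. A *sleeping* agent keeps its home and occasionally audits the other firms. It wakes if an audit fails to rule them all out.

Agent $a$ may start in any round up to $\rho$ and use any private pace $\lambda_a\in\{1,\dots,\rho\}$. These choices are fixed in advance, and nobody needs to know $\rho$. Taking $\rho=1$ is allowed. The freedom shows that our guarantees do not need aligned schedules.

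The agent divides its time into blocks, and block $i$ has $2\lambda_ai^3$ rounds. It is a *reset block* if $i$ is a perfect square. Let $k(i)=\lfloor2K\sqrt{\log i}\rfloor$. Block $i\ge2$ is an *audit block*, with number $k=k(i)$, if $k(i)>k(i-1)$. Its *weight* and *level* are

$$w_k=\frac{2k+1}{K^2},\qquad h_k=w_k+3\log\big(K(k+1)\big).$$

> **Algorithm 1 (agent).** Start with any home $x$, benchmark $\beta=-\infty$, and $\omega=1$. In block $i=1,2,\dots$:
>
> 1. In each round, independently with probability $i^{-5/2}$, *draw* a uniformly random firm.
> 2. If $i\le\omega$, the agent is awake and runs the survey subroutine.
> 3. If $i>\omega$, the agent is asleep. It runs the audit subroutine if $i$ is an audit block.
> 4. Request $x$ whenever a subroutine does not say otherwise.

Both subroutines use the same estimate. If more than half of the draws of $f$ were accepted, $\hat v(f)$ is the average payoff of the accepted draws. Otherwise $\hat v(f)=-\infty$. Only data from the current block are used.

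### 4.1 Survey subroutine

Request every drawn firm. At the end of the block, let $g$ maximize $\hat v$. If this is a reset block, or if $\hat v(g)>\beta$, set $(x,\beta)\leftarrow(g,\hat v(g))$.

Thus an agent can move to a better firm after any block, but settles for a worse one only at a reset.

### 4.2 Audit subroutine

In the first half of the block, stay at home and compute $\hat v(x)$ from the draws of $x$.

In the second half, request each drawn firm $f\ne x$ unless it has been *dismissed*. Suppose $f$ has so far given $j$ acceptances, with average payoff $\bar X_j$, and $r$ rejections. Put $L=\frac j2(\hat v(x)-\bar X_j)_+^2$, with $L=0$ if $j=0$. Dismiss $f$ for the rest of the block as soon as

$$L+r^2\ge h_k+4\log(j+1).\tag{2}$$

If some $f\ne x$ is not dismissed by the end of the block, *wake* by setting $\omega\leftarrow i^2$. Every awake period therefore ends with a reset block.

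### 4.3 Rule for learning firms

In round $t$, a learning firm gives agent $a$ the interval $\hat u_f(a)\pm4\sqrt{\log t/M_{a,f}(t-1)}$, where $\hat u_f(a)$ averages all its past observations of $a$. The interval is $\mathbb R$ if there are none. Its lower end is $\mathrm{LCB}(a)$.

The firm also keeps a short-term *file* of its observations and refusals of $a$. It erases this file whenever $a$ has not requested it in the last $t^{0.9}$ rounds.

> **Algorithm 2 (learning firm).**
>
> 1. Call a requester *plausible* if its interval is not entirely below that of another requester. The *candidate* $a$ is a plausible requester with the fewest past matches at this firm.
> 2. If $a$ is the only plausible requester, accept it.
> 3. Otherwise take another plausible requester $b$. Let the file of $a$ hold $j$ observations, with average $\bar X'_j$, and $r$ refusals. If
> $$r<j\quad\text{and}\quad\tfrac j2\big(\mathrm{LCB}(b)-\bar X'_j\big)_+^2\ge(r+1)^2,$$
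> then *refuse* $a$ and accept $b$. Otherwise accept $a$.

A learning firm makes its $r$-th refusal only after collecting evidence $r^2$ against the candidate. This convention is shared by the two algorithms. It lets (2) add the evidence of both sides using only the ordinary rejection signal. Agents need not know which firms are learning.

## 5 Bounds on the regret of the proposed algorithm

Let $Q=K\rho/\delta$. Throughout, $c$ denotes an absolute constant and $P$ a quantity of the form $Q^{c}$. Both may change from line to line.

The regret of $a$ against a stable matching $m$ is

$$R_a(T)=\sum_{t\le T}\big(u_a(m(a))-Y_a(t)u_a(f_a(t))\big).$$

**Theorem 1.** *Consider any market with margin $\delta$. Suppose the agents use Algorithm 1, and each firm is informed or uses Algorithm 2. Almost surely, the homes eventually remain at a stable matching $m$, which may be random.*

*For each $T\ge3$ there is a random variable $W_T\ge0$, with $\mathbb E W_T\le P(\log T)^{4/5}$, such that for all $a$ and all $f\ne m(a)$,*

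$$M_{a,f}(T)\le\kappa_{a,f}(m)\log T+W_T,\qquad C_{a,f}(T)\le W_T.\tag{3}$$

*Consequently $\mathbb E R_a(T)\le\mathbb E[\psi_a(m)]\log T+\bar uP(\log T)^{4/5}$, where*

$$\psi_a(m)=\sum_{f\ne m(a)}\Delta_{a,f}\,\kappa_{a,f}(m)+u_a(m(a))\sum_{b\ne a}\kappa_{b,m(a)}(m).$$

When the stable matching is unique, $R_a$ is the stable regret of [MMS22]. In general it is at least the regret against the agent's worst stable partner.

In an α-reducible market with informed firms, the stable firm of $a\in\mathcal A_i$ is closed to every other agent outside the earlier levels. Hence

$$\psi_a\le\frac{2(K-1)}\Delta+\frac{2\bar u}{\Delta^2}\sum_{l<i}|\mathcal A_l|.$$

So the cost of a low position grows linearly, where the bound (1) grows exponentially.

For the lower bound, we allow a policy to control all agents and learning firms, see all their observations, and know the informed firms' preferences. Call it *uniformly good* if, in every market, the expected number of rounds whose outcome is not a stable matching is $o(T^\gamma)$ for all $\gamma>0$. By (3), our algorithm is uniformly good.

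**Theorem 2.** *Suppose the noise is standard Gaussian and the market has a unique stable matching $m$. Every uniformly good policy satisfies, for all $a$ and $f\ne m(a)$,*

$$\liminf_{T\to\infty}\frac{\mathbb E M_{a,f}(T)}{\log T}\ge\kappa_{a,f}(m).$$

Thus our algorithm has $\mathbb E M_{a,f}(T)/\log T\to\kappa_{a,f}(m)$ for all these pairs at once.

Both sums in $\psi_a$ have sharp constants, already with informed firms.

- For an agent in a fixed pair, the second sum vanishes and $R_a\ge\sum_f\Delta_{a,f}M_{a,f}$. So $\psi_a$ is exactly optimal.
- Take the last agent of a serial dictatorship with $N=K$. Give it utility $1$ for its stable firm and at most $\eta$ for all others. The first sum vanishes and $R_a\ge(1-\eta)\sum_{b\ne a}M_{b,m(a)}$. So no uniformly good policy beats $(1-\eta)\psi_a$.

We do not claim that $\psi_a$ is minimal for every agent in every market. A planner can overlap experiments and shift their cost between agents [XMWX26].

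**Sketch of the proof.** From now on, *open*, *closed* and *content* refer to the current profile of homes. Let $t_0=\lceil Q^{c_0}\rceil$ for a large absolute constant $c_0$. A *clash* is a round in which at least two agents draw.

Appendix A defines *good* blocks, in which the draws and the noise behave typically. Let $\sigma$ be the larger of $2t_0$ and the last round of the last bad block. Let $\tau$ be the first round after $\sigma$ from which the homes remain at one stable matching and nobody wakes.

An audit block of $a$ beginning at $t\ge t_0$ is *fresh* if $a$ is asleep in it and in the preceding $t^{0.95}$ rounds. It is *missed* if all of the following hold:

- it is fresh and good, and $a$ does not wake at its end;
- some $f\ne x_a$ is open to $a$ throughout the block;
- either $x_a$ is closed throughout the block, or $u_a(x_a)\le u_a(f)-\delta$ for this $f$.

**Lemma 1.**

- **(L1)** *Assume (M1). If $s>\sigma$ and the set of awake agents is constant on $[s,s']$, then on $[s+s^{0.9},s']$ the homes are constant and all awake agents are content.*
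- **(L2)** *If $s>\sigma$ and the homes equal one stable matching throughout $[s,s+s^{0.8}]$, then $\tau\le s+s^{0.8}+1$.*
- **(L3)** *Given the history before it, an audit block with number $k$ is missed with probability at most $e^{-w_k}\eta_k$, where $\eta_k=c/(K(k+1)^2)$.*
- **(L4)** $\mathbb E\tau\le P$.
- **(L5)** *Consider a fresh audit of $a$, with level $h$, that begins at $t>\tau$ and contains no clash. Each $f\ne m(a)$ accepts $a$ at most $\kappa_{a,f}(m)h+\xi$ times and rejects it at most $\xi$ times, where*
$$\xi=P\big(t^{-0.04}h+\sqrt h\,(V+\log h)\big).$$
*Here $V\ge1$ is a random variable defined for every block and firm, with $\mathbb EV\le5$.*

By (L1) and (L2), instability persists only while a sleeping agent keeps missing audits. The weights up to time $t$ add to about $\log t$. By (L3), the chance of remaining unstable until $t$ then decays slightly faster than $1/t$, which gives (L4). The levels also add to about $\log T$, so (L5) gives the exact constant.

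## 6 Conclusions

Uncoordinated agents can learn a stable matching in any market, with learning on both sides. When that matching is unique and the noise is Gaussian, every pair is explored at the minimum possible rate.

The degree of $P$ is large and has not been optimized. We therefore claim no improvement over (1) at short horizons, and we report no experiments. A small remainder and selection of the agent-optimal matching are not addressed here.

# Appendix

Appendix A collects properties of the subroutines. Appendix B proves Lemma 1, and Appendices C and D prove the theorems. An interval of time means the integer rounds it contains.

## A Properties of the subroutines

### A.1 Time scales

All blocks are deterministic intervals. Let $i_a(t)$ be the index of the block of $a$ containing round $t$. The first $i$ blocks have $\lambda_ai^2(i+1)^2/2$ rounds in total. So for $t\ge t_0$,

$$\log t=4\log i_a(t)+\log(\lambda_a/2)+O(1/K).\tag{4}$$

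Choose $c_0$ so large that each fixed power of $Q$ or $\log t$ used below is at most $t^{0.001}$ for $t\ge t_0$. Then (4) gives the following for all blocks meeting $[t,2t]$.

- **(S1)** A block has at most $t^{0.76}$ rounds, and its draw probability is at most $t^{-0.62}$. The expected number of draws of each firm in each half is $\lambda_a\sqrt i/K\ge t^{0.12}$.
- **(S2)** Consecutive reset blocks of an agent end between $t^{0.87}$ and $t^{0.88}$ rounds apart.
- **(S3)** Consecutive audit blocks of an agent have consecutive numbers. An audit block has no other audit block of that agent within $t^{0.95}$ rounds. Also $w_k\le c\sqrt{\log t}/K$ and $h_k\le0.1\log t$.

The spacing claims in (S3) hold because $2K\sqrt{\log i}$ has derivative $K/(i\sqrt{\log i})$.

By (S3), when a fresh audit of $a$ begins, its file is empty at every firm other than its home. By (S1), nothing added to these files is erased during that audit.

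**Lemma 2.** *Let $t_0\le y\le y'$. The audit blocks of any one agent that lie inside $[y,y']$, excluding the first and last, have total weight at least $\log(y'/y)-c\sqrt{\log y'}/K$.*

*Proof.* Put $k_1=k(i_a(y))$ and $k_2=k(i_a(y'))$. Every integer strictly between them numbers an audit block inside $[y,y']$. The weights telescope, so by (4),

$$\sum_{k=k_1}^{k_2-1}w_k=\frac{k_2^2-k_1^2}{K^2}\ge\log(y'/y)-\frac{c\sqrt{\log y'}}K.$$

At most three terms must be removed, and (S3) bounds each. ∎

### A.2 Learning firms

Let $n_t=256\log(2t)/\delta^2$.

**Lemma 3.** *Fix a learning firm and $t\ge t_0$.*

*(a) There are at most $t^{0.01}$ rounds in which its candidate has at most $n_t$ past matches with it.*

*(b) Suppose all its intervals contain the true utilities in some round up to $2t$. Then its favorite requester is plausible. If at least two requesters are plausible, the candidate has at most $n_t$ past matches.*

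*Proof.* (a) The candidate is either accepted or refused. While an agent has at most $n_t$ matches, it is accepted at most $n_t+1$ times. It is refused at most $n_t$ times, since no file holds more refusals than observations. The total is at most $N(2n_t+1)\le t^{0.01}$.

(b) The first claim is immediate. The intervals of two plausible requesters intersect, and the candidate's is the widest. If it has $n\ge1$ matches, then $\delta\le16\sqrt{\log(2t)/n}$. ∎

### A.3 Good blocks

Fix a block $B$ of agent $a$ and a firm $f$. List the noise pairs $(\zeta,\zeta')$ from the rounds of $B$ in which $a$ draws $f$, requests it and is accepted. Extend the list to an infinite one with independent copies, which we add to the history at the end of $B$.

Whether a round is listed is decided before its noise is seen. So, given the history before $B$, the list is i.i.d. with independent coordinates. Let $S_j,S'_j$ be the partial sums of the two coordinates. Define

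$$Z=\sup_{j\ge1}\Big(\frac{S_j^2}{2j}-2\log(j+1)\Big)_+,$$

and define $Z'$ from $S'_j$ in the same way. For an informed firm put $Z'=0$.

A union bound over $j$ gives $\mathbb P(Z>z)\le2e^{-z}$, and likewise for $Z'$. Thus $V=1+Z+Z'$ has mean at most $5$. Moreover, $Z$ and $Z'$ are independent, and each is stochastically dominated by $\log2$ plus a standard exponential variable. Hence, given the history before $B$,

$$\mathbb P(Z+Z'\ge h)\le4(1+h)e^{-h}\qquad(h\ge2).\tag{5}$$

A block $B$ of $a$ beginning at round $t$ is *good* if $t\ge t_0$ and the following hold. Otherwise it is *bad*.

- **(G1)** Agent $a$ draws every firm at least $t^{0.11}$ times in each half. During $B$, all agents together draw at most $t^{0.15}$ times, and there are at most 20 clashes.
- **(G2)** All intervals of all learning firms contain the true utilities throughout $B$.
- **(G3)** $Z\le t^{0.01}$ for every firm.

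Write $\epsilon=t^{-0.04}$, so that $\epsilon\le\delta/8$.

**Lemma 4.** *A block of $a$ beginning at $t\ge t_0$ is bad with probability at most $t^{-5}$. Given the past, it contains a clash with probability at most $t^{-0.47}$. If it is good, then for every $f$:*

*(a) In all but $2t^{0.01}$ of the rounds in which $a$ draws and requests $f$, it is accepted exactly when $f$ is open.*

*(b) If $j\ge t^{0.11}/2$, the average payoff of the first $j$ accepted draws of $f$ is within $\epsilon$ of $u_a(f)$.*

*(c) Any computed estimate $\hat v(f)$ is $-\infty$ or within $\epsilon$ of $u_a(f)$. It is finite if $f$ is open throughout the block, and $-\infty$ if $f$ is closed throughout.*

*Proof.* By (S1), the expected number of clashes is at most $N^2t^{0.76-1.24}\le t^{-0.47}$. Draws are independent across rounds, so more than 20 clashes have probability at most $(t^{-0.47})^{20}$.

The rest of (G1) fails with superpolynomially small probability by Chernoff bounds. So does (G3), by the tail bound on $Z$. In a round $s$, some interval is wrong with probability at most $2NKs\cdot s^{-8}$. Summing over the block proves the probability claims.

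If $a$ draws in a round without a clash, all other agents are at home. Then (a) can fail only if $f$ does not accept its favorite requester. By Lemma 3 this happens at most $t^{0.01}$ times, which proves (a).

Part (b) follows from $|S_j|/j\le\sqrt{2(t^{0.01}+2\log(j+1))/j}$. Part (c) follows from (a), (b) and (G1). ∎

By the Borel–Cantelli lemma, $\sigma$ is almost surely finite. Every block meeting $(\sigma,\infty)$ is good.

## B Proofs of main lemmas

### B.1 Proof of (L1)

We may assume $s'\ge s+s^{0.9}$. A *move* is a change of home. Put $R=\lceil3s^{0.88}\rceil$. By (S1) and (S2), any $R$ consecutive rounds of $[s,2s]$ contain a whole reset block of each agent. We use Lemma 4(c) throughout.

*Step 1: upward moves run out.* By round $s+R$, every awake agent has reset. From then on its benchmark is $-\infty$ or within $\delta/8$ of the utility of its home.

Outside reset blocks, a move leaves the benchmark finite, and a move from a finite benchmark goes to a strictly better firm. So an agent moves at most $K$ times between resets. By (S2), the next $s^{0.87}$ rounds contain at most $cNK$ moves. They therefore contain an interval $J$ of at least $3s^{0.76}$ rounds with no move.

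Each awake agent completes a block inside $J$. If it preferred an open firm to its home, that firm's estimate would exceed both the benchmark and the estimate of the home. The agent would then move. So during $J$:

**(i)** Every firm that an awake agent prefers to its home is closed to it.

*Step 2: all later moves are downward.* We show by induction on time that, from the start of $J$ until $s'$, property (i) holds together with:

**(ii)** No agent leaves a home that is open to it.

Under (ii), a firm's favorite among the agents whose home it is never leaves. Hence a firm that is closed to an agent stays closed.

Consider a block $B$ of an awake agent $a$ that ends after $J$. It begins no earlier than $J$ does. Let $f^\circ$ be the best firm open to $a$ in the last round of $B$. By induction, $f^\circ$ is open throughout $B$. So the maximizer $g$ has a finite estimate, and $u_a(g)\ge u_a(f^\circ)$.

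Since its estimate is finite, $g$ is open in some round of $B$. By (i), $u_a(g)\le u_a(x_a)$.

If the home is open in the last round, these inequalities force $g=f^\circ=x_a$, which proves (ii). Otherwise any move is downward, and every firm better than $g$ is closed, which preserves (i). The argument covers simultaneous moves, since each of them obeys (ii).

*Step 3: downward moves run out.* At most $NK$ moves remain. So within $(NK+1)R$ further rounds there are $R$ consecutive rounds with no move. During them, each awake agent resets and selects its own home as $g$, so that home is open.

By (i), all awake agents are now content. By (ii), none moves again before $s'$. The total time used is at most $s^{0.87}+(NK+2)R\le s^{0.9}$. ∎

### B.2 Proof of (L2)

Consider a good block of $a$, beginning at $t$, throughout which the homes equal the stable matching $m$. The home is open. Every other firm is closed or has utility at most $u_a(m(a))-\delta$. This holds under either (M1) or (M2). By Lemma 4(c), a survey keeps the home.

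In an audit, suppose a firm $f\ne m(a)$ receives $n=\lceil t^{0.11}\rceil$ requests. If at least $n/2$ are rejected, (2) holds. Otherwise $f$ is open by Lemma 4(a). Then Lemma 4(b) and (c) give $L\ge n(\delta-2\epsilon)^2/4$, and (2) holds again. By (G1), every $f\ne m(a)$ is therefore dismissed, and $a$ does not wake.

Every block ending at or after round $\lfloor s+s^{0.8}\rfloor$ begins after $s$. Induction over the ends of these blocks proves the claim. ∎

### B.3 Proof of (L3)

Let the block $B$ of agent $a$ begin at $t$ and have level $h=h_k$. Fix a firm $f$, and suppose $B$ is missed with this $f$ in the definition. Then $f$ is dismissed. Lemma 4(c) gives $\hat v(x_a)\le u_a(f)$, so at all times

$$L\le Z+2\log(j+1).$$

There are three cases.

*Case 1: $B$ contains a clash.* This has probability at most $t^{-0.47}$.

*Case 2: there is no clash, and every rejection of $a$ by $f$ is a refusal of $a$.* Since the audit is fresh, the file at a learning firm has the same counters $(j,r)$ as the agent. Since $f$ is open, each competing requester $b$ has $\mathrm{LCB}(b)\le u_f(b)<u_f(a)$.

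If the last refusal came after $j'\le j$ acceptances, then

$$r^2\le\frac{(S'_{j'})^2}{2j'}\le Z'+2\log(j+1).$$

The outer inequality also holds when $r=0$, which includes the case of an informed firm. So (2) implies $Z+Z'\ge h$, whose probability is bounded by (5).

*Case 3: there is no clash, and $f$ rejects $a$ without refusing it.* Then $f$ is learning and $a$ is its favorite requester. By Lemma 3(b), $a$ is plausible, and the candidate is another agent with at most $n_t$ matches. That agent's home is $f$, and it would remain plausible if $a$ were absent.

Call a round *exposed* if, were all agents to request their homes, the candidate of $f$ would have at most $n_t$ matches. We have shown that $a$ draws in an exposed round.

Whether a round is exposed is determined before its draws. By Lemma 3(a), at most $t^{0.01}$ exposed rounds contain no draw. So the expected number of exposed rounds in $B$ is at most $t^{0.01}+Nt^{0.14}\le t^{0.15}$. The probability that $a$ draws in one of them is at most $t^{0.15-0.62}=t^{-0.47}$.

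By (S3), $2t^{-0.47}\le e^{-h}$. Summing over the cases and over $f$ bounds the probability of a miss by $5K(1+h)e^{-h}$. Since $1+h_k\le cK(k+1)$, this is at most $e^{-w_k}\eta_k$. ∎

### B.4 Proof of (L4)

For $s\ge2t_0$ and $t\ge s^2$, let $A_{s,t}$ be the event that $(s,t]$ contains pairwise disjoint missed audit blocks of total weight at least

$$\Lambda=\log(t/s)-c_1\sqrt{\log t}.$$

We first show that, for a suitable absolute constant $c_1$,

$$\{\sigma=s,\ \tau>2t\}\subseteq A_{s,t}.\tag{6}$$

*Proof of (6) under (M1).* Cut $(s,t]$ into maximal intervals on which the set of awake agents is constant. Let $[y,y']$ be one of them, and suppose $y'>y+2y^{0.9}$.

By (L1), the homes are constant on $[y+y^{0.9},y']$. They do not form a stable matching, since (L2) would then give $\tau\le2t$. So some agent is not content, and by (L1) it is asleep. All its audit blocks inside this interval, except possibly the first and last, are missed. By Lemma 2, their weight is at least

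$$\log\frac{y'}{y-1}-\frac{c\sqrt{\log y'}}K.$$

If instead $y'\le y+2y^{0.9}$, this quantity is negative, so the empty family meets the same bound.

The logarithms sum to $\log(t/s)$. Each interval but the last ends when some agent wakes or falls asleep. For a fixed agent, the block index is at least squared from one waking to the next, and likewise from one falling asleep to the next. By (4) and a geometric sum, that agent contributes at most $c\sqrt{\log t}$ to $\sum\sqrt{\log y'}$. Since $N\le K$, (6) follows.

*Proof of (6) under (M2).* List the agents $a_1,\dots,a_N$ by level, and let $m$ be the stable matching. Put $y_0=s+1$. Suppose $a_1,\dots,a_{l-1}$ keep their stable firms as homes from round $y_{l-1}$ on.

From then on, $m(a_l)$ is open to $a_l$, and every firm it prefers is closed. So every survey that $a_l$ begins from that round on has maximizer $m(a_l)$.

Let $z_l\ge y_{l-1}$ be the first round that begins a block in which $a_l$ is awake or has home $m(a_l)$. Put $z_l=\infty$ if there is none. Awake periods end with a reset block. By (S2), $a_l$ therefore keeps home $m(a_l)$ from round $y_l=\lceil z_l+z_l^{0.9}\rceil$ on.

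All audit blocks of $a_l$ inside $[y_{l-1},\min(z_l-1,t)]$, except possibly the first and last, are missed. By (L2), $\tau>2t$ forces $y_N>t$. So these disjoint intervals cover $(s,t]$ apart from at most $N$ gaps, each of logarithmic length at most $1/K$. Applying Lemma 2 to each nonempty interval proves (6).

*The probability of $A_{s,t}$.* Since $t\ge s^2$, we have $\Lambda\ge\frac14\log t$. By (S3), a family of weight at least $\Lambda$ has at least $n=\sqrt{\log t}/c$ members. Choose an absolute constant $\theta$ with $\theta n\ge(c_1+1)\sqrt{\log t}$.

Let $\mathcal H_s$ be the history through round $s$. For a fixed family of disjoint blocks, apply (L3) to its members in time order. A union bound over all families $\mathcal B$ of weight at least $\Lambda$ gives

$$\mathbb P(A_{s,t}\mid\mathcal H_s)\le\sum_{\mathcal B}\prod_{B\in\mathcal B}e^{-w_B}\eta_B\le e^{-\Lambda-\theta n}\prod_B(1+e^\theta\eta_B)\le c\,\frac st\,e^{-\sqrt{\log t}}.$$

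The last product runs over all audit blocks of all agents. It is bounded because $\sum_B\eta_B\le N\sum_k\eta_k\le c$.

*The mean of $\tau$.* For $s>2t_0$, let $D_s\in\mathcal H_s$ be the event that a bad block ends at $s$. Lemma 4 gives $\mathbb P(D_s)\le N(s/2)^{-5}\le s^{-4}$. Let $D_{2t_0}$ be the sure event. Then $\{\sigma=s\}\subseteq D_s$, and (6) gives

$$\mathbb E\tau\le2\sum_{t\ge0}\mathbb P(\tau>2t)\le2\sum_{s\ge2t_0}\mathbb P(D_s)\Big(s^2+cs\sum_{t\ge s^2}\frac{e^{-\sqrt{\log t}}}t\Big)\le ct_0^2.$$

This is at most $P$. ∎

### B.5 Proof of (L5)

The block is good, and the homes equal $m$ throughout it. Write $\Delta=\Delta_{a,f}$, $\Gamma=\Gamma_{a,f}$ and $D=\sqrt{\Delta^2+\Gamma^2}$. By stability, $D\ge\delta$.

If $D=\infty$, the firm never accepts $a$. If there is at most one acceptance, the claim follows directly from (2). So assume there are at least two.

Let $(j,r)$ be the agent's counters just before the last acceptance, and put $H=h+4\log(j+1)$. The firm has not been dismissed, so

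$$L+r^2<H.\tag{7}$$

If $\Gamma=0$, put $L'=0$. If $\Gamma>0$, then $f$ is learning and its requesters are $a$ and $b=m^{-1}(f)$. In that case put $L'=\frac j2(\mathrm{LCB}(b)-\bar X'_j)_+^2$.

Suppose $\Gamma>0$. Whenever $a$ drew in the first half of the block, all agents were at home. So $b$ has at least $t^{0.11}>n_t$ matches with $f$, and $\mathrm{LCB}(b)\ge u_f(b)-\epsilon$. By Lemma 3(b), $a$ can be accepted only as a candidate that is not refused. Its file holds $j$ observations and at most $r$ refusals. Hence $j\le r$ or $L'<(r+1)^2$.

This alternative holds trivially when $\Gamma=0$. Combining it with (7),

$$j\le\sqrt H\qquad\text{or}\qquad\sqrt{L+L'}\le\sqrt H+1.\tag{8}$$

Lemma 4(c) gives $\hat v(m(a))\ge u_a(m(a))-\epsilon$. By the definitions of $Z$ and $Z'$,

$$\sqrt{j/2}\,\Delta\le\sqrt L+\epsilon\sqrt{j/2}+\sqrt{Z+2\log(j+1)},$$

$$\sqrt{j/2}\,\Gamma\le\sqrt{L'}+\epsilon\sqrt{j/2}+\sqrt{Z'+2\log(j+1)}.$$

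In the second case of (8), the triangle inequality in $\mathbb R^2$ therefore yields

$$\sqrt{j/2}\,(D-2\epsilon)\le\sqrt h+c\sqrt{V+\log(j+1)}.\tag{9}$$

Since $\log(j+1)\le\sqrt j$, both cases of (8) imply $j\le P(h+V)$. As $h\ge2$, it follows that $\log(j+2)\le P(V+\log h)$.

In the first case of (8), this gives $j+1\le\xi$. In the second, square (9) and use $(D-2\epsilon)^{-2}\le D^{-2}+c\epsilon/\delta^3$ to get

$$j+1\le\frac{2h}{D^2}+P\big(\epsilon h+\sqrt h\,(V+\log h)\big).$$

Finally, (2) limits the number of rejections to $1+\sqrt{h+4\log(j+2)}\le\xi$. ∎

## C Proof of Theorem 1

By (L4), $\tau$ is almost surely finite, so the limit matching $m$ exists. Fix $(a,f)$. On the event $f\ne m(a)$, divide the requests from $a$ to $f$ into four groups.

Below, $t_k$ is the first round of the audit block of $a$ with number $k$. Since $\log t_k\ge k^2/(4K^2)$, we have $\sum_kt_k^{-0.03}\le cK$.

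*1. Blocks beginning by round $\tau$.* These contain at most $2\tau$ rounds. Every later request to $f$ is a draw in a survey or an audit.

*2. Later surveys, and later audits that are not fresh.* Let $I=i_a(\tau)$. The agent is never awake after block $I^2$, so every survey or non-fresh audit has index at most $2I^2$.

Whether a block is a survey or a non-fresh audit is known when it begins. Block $i$ has $2\lambda_a\sqrt i$ draws on average. So the expected number of draws in all such blocks is at most

$$\mathbb E\sum_{i\le2I^2}2\lambda_a\sqrt i\le c\,\mathbb E[\lambda_aI^3]\le c\,\mathbb E\tau\le P.$$

*3. Later fresh audits containing a clash.* These blocks are good. By (G1) and Lemma 4, their expected number of draws is at most $\sum_kt_k^{0.15-0.47}\le P$.

*4. The remaining audits.* These satisfy (L5). By (4), those beginning by round $T$ have numbers $k\le K\sqrt{\log T+c}$. Thus $h_k\le P\sqrt{\log T}$, and telescoping the weights gives

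$$\sum_kh_k\le\log T+P\sqrt{\log T}\,(1+\log\log T).$$

Let $\xi_k$ be the expression in (L5), which is defined for each audit block with $t_0\le t_k\le T$, whether or not it is in this group. By (S3), $\sum_kt_k^{-0.04}h_k\le P$. Since $\mathbb EV\le5$,

$$\mathbb E\sum_k\xi_k\le P(\log T)^{3/4}(1+\log\log T)\le P(\log T)^{4/5}.$$

Define $W_T$ by summing, over all pairs, the requests in groups 1–3, the quantity $\sum_k\xi_k$, and $2\delta^{-2}(\sum_kh_k-\log T)_+$. Since $\kappa_{a,f}\le2/\delta^2$, (3) holds and $\mathbb EW_T\le P(\log T)^{4/5}$.

For the regret, note that whenever $m(a)$ rejects $a$, it accepts another agent. Counting also the rounds before $a$ starts,

$$R_a(T)\le\sum_{f\ne m(a)}\Delta_{a,f}M_{a,f}(T)+u_a(m(a))\Big(\rho+\sum_{f\ne m(a)}C_{a,f}(T)+\sum_{b\ne a}M_{b,m(a)}(T)\Big).$$

Substitute (3) and take expectations. ∎

## D Proof of Theorem 2

We may assume $\Gamma_{a,f}<\infty$. Build a second market by adding $\Delta_{a,f}+\eta$ to $u_a(f)$. If $f$ is learning, also add $\Gamma_{a,f}+\eta$ to $u_f(a)$. Here $\eta>0$ is chosen to avoid ties. In the second market, $a$ and $f$ prefer each other to their assignments under $m$, so $m$ is not stable.

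Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $T$ rounds in the two markets. The observation distributions differ only when $a$ is matched with $f$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\tfrac12\big((\Delta_{a,f}+\eta)^2+(\Gamma_{a,f}+\eta)^2\big)\,\mathbb EM_{a,f}(T).$$

Let $A$ be the event that the outcome is $m$ in more than half of the rounds. Since $m$ is the only stable matching of the first market, uniform goodness and Markov's inequality give $\mathbb P(A^c)+\mathbb P'(A)=o(T^{\gamma-1})$ for every $\gamma>0$.

The Bretagnolle–Huber inequality [LS20, Theorem 14.2] states that

$$\mathbb P(A^c)+\mathbb P'(A)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P\|\mathbb P')\big).$$

Hence $\liminf_T\mathrm{KL}(\mathbb P\|\mathbb P')/\log T\ge1$. Letting $\eta\downarrow0$ completes the proof. ∎
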